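# The Learning Phases of Deep Neural Networks, Layer by Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of its input a network retains during training has long been debated. Schneider and Prabhushankar observed three phases in the loss of reconstructing the input from a layer: (i) a plateau, (ii) a fall, and (iii) a rise. They derived the fall and the rise for the softmax output of one dense layer with constant initial weights. We prove all three phases for nonlinear networks of any depth of at least three, trained by gradient descent from small Gaussian weights with any fixed learning rate. Our data model contains theirs, and the decoder may be any function that reads the layer with finite precision. The plateau and the fall occur in every layer. The rise always occurs at the softmax output, but inside the network it depends on the activation. It occurs above the first hidden layer for every bounded activation, whereas for activations such as ELU it is absent on their data. For tanh it occurs in every layer, and we determine when: each hidden layer further from the output adds one exponential to the waiting time. These times also tell us when to stop pre-training.

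## Introduction

A classifier turns a detailed input into a label, so its layers may discard information as they learn. Shwartz-Ziv and Tishby (2017) reported that training consists of a fitting phase followed by a compression phase. Saxe et al. (2019) replied that compression is tied to saturating activations. Much of the ensuing debate has rested on experiments, since it is hard to follow a deep nonlinear network through the whole of training.

Schneider and Prabhushankar (2024) measure how well a decoder reconstructs the input. Their data model has $l$ classes, each with weak samples of strength $1$ and strong samples of strength $k$. Their main result states that the loss of a linear decoder reading the class probabilities moves from $\Omega(k^2/l)$ to $O(k^2/l^2)$ and back to $\Omega(k^2/l)$. The network has no hidden layer and starts from constant weights. The loss is already low after one step, so the result does not describe a plateau. They leave open whether deeper networks can be analyzed.

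In this work we carry out such an analysis. First, we prove the plateau and the fall in every layer, from random initialization, and we locate the fall layer by layer. Second, we show that the activation decides whether hidden layers have a third phase. This proves, in this model, the distinction proposed by Saxe et al. Third, for tanh we give matching upper and lower bounds on the time of the rise. Our lower bounds on the loss hold for all decoders. For linear decoders we recover the three bounds of Schneider and Prabhushankar in each layer of a deep tanh network.

For transfer learning, the results identify a window in which a layer supports every downstream task on the training inputs. After the rise, the layer is worth no more than the class label.

We first recall the observations to be explained and then state the results. Transfer learning, a discussion and related work follow. All proofs are in the appendix.

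## Empirical background

We report no new experiments. Schneider and Prabhushankar (2024) found the three phases in the logits and upper hidden layers of VGG and ResNet, and found that the phases fade towards the input.

Lorenzen, Igel, and Nielsen (2021) computed mutual information exactly in quantized networks. They saw compression in the softmax layer. Among hidden layers, they saw it only in the last one for tanh, and not at all for ReLU. Theorems 5 and 6 give the same pattern, with smooth relatives of ReLU in place of ReLU.

## Theoretical analysis

We fix the data, the architecture, the learning rate and a tolerance $\varepsilon$. Constants may depend on these. They never depend on the iteration, the initialization scale $\alpha$, the precision $\sigma$ or the random draw. We write $A\lesssim B$ for $A=O(B)$ and $A\asymp B$ for $A=\Theta(B)$.

### Definitions and Assumptions

**Data:** There are $n$ samples $(x,y)$ with $x\in\mathbb R^d$ and $y\in\{0,\dots,l-1\}$, where $l\ge2$ and every class occurs. The attributes are split into disjoint blocks $A_y$. An input of class $y$ is nonzero, has nonnegative attributes, and vanishes outside $A_y$.

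Let $\bar x_y$ be $1/n$ times the sum of the inputs of class $y$. We assume
$$\bar x_y\cdot x\ne\bar x_y\cdot x'\qquad\text{for distinct inputs }x,x'\text{ of class }y.\tag{1}$$
This holds for generic attribute values. The classes need not be balanced.

The data are *ordered* if any two inputs of one class satisfy $x\le x'$ or $x'\le x$ coordinatewise. Ordered data satisfy (1).

The *two-strength data* of Schneider and Prabhushankar are a special case of ordered data. Classes and blocks have equal sizes. Half of class $y$ equals $1$ on $A_y$, and the other half equals $k>1$ there.

Let $(X,Y)$ be a uniformly drawn sample. The total and within-class variances per attribute are
$$V=\tfrac1d\,\mathbb E\|X-\mathbb EX\|^2,\qquad V_W=\tfrac1d\,\mathbb E\|X-\mathbb E[X\mid Y]\|^2 .$$
We assume $V_W>0$.

**Network:** Let
$$f(v)=W_{L+1}\,\psi(W_L\cdots\psi(W_1v)\cdots)$$
be a fully connected network with scalar output and $L\ge2$ hidden layers of arbitrary widths $m_1,\dots,m_L$. Its input dimension is $m_0$.

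**Definition 1 (Classifier).** The logits are defined in one of two ways.

- *Model A, for any $l$:* $o_c(x)=f(e_c\otimes x)$, where $e_c\in\mathbb R^l$ is a standard basis vector.
- *Model B, for $l=2$:* $o_0(x)=f(x)$ and $o_1(x)=-f(x)$.

The class probabilities are $q(x)=\operatorname{softmax}(o(x))$.

Model B is the ordinary binary multilayer perceptron. Model A starts with a dense layer of $l$ groups of $m_1$ units. Its later layers act on each group with shared weights, like $1\times1$ convolutions. Without hidden layers, Model A is the classifier of Schneider and Prabhushankar. All results hold for both models.

For $i\le L$, let $\phi_i(x)$ be the vector of all activations of hidden layer $i$. We also count the logits $\phi_{L+1}=o$ and the probabilities $\phi_{L+2}=q$ as layers.

**Assumption 2 (Activation).** $\psi(0)=0$, and $\psi'$ is positive and locally Lipschitz.

Examples are tanh, arctan, erf, ELU, the centered softplus $\log\frac{1+e^z}{2}$ and the identity.

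**Assumption 3 (Weight Initialization).** All weights are independent, and the entries of $W_i$ have law $\mathcal N(0,\alpha^2/m_{i-1})$.

**Loss and Optimization:** All weights $\theta=(W_1,\dots,W_{L+1})$ are trained by gradient descent on the cross-entropy $-\frac1n\sum_{(x,y)}\log q_y(x)$. The learning rate $\lambda>0$ is arbitrary and fixed.

**Reconstruction:** On a finite dataset, an unrestricted decoder with infinite precision inverts every injective layer. We therefore let the decoder read the layer with precision $\sigma$, as is customary in this area (Saxe et al. 2019; Goldfeld et al. 2019). Training itself is free of noise.

**Definition 4 (Reconstruction Loss).** With $Z$ an independent standard Gaussian vector,
$$R_i^{(t)}=\inf_g\ \tfrac1d\,\mathbb E\big\|X-g\big(\phi_i^{(t)}(X)+\sigma Z\big)\big\|^2 ,$$
where $g$ ranges over all measurable functions. Thus $0\le R_i^{(t)}\le V$.

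### Analysis

Put $U_i=\sigma^{-(L-1)/\min(i,L+1)}$.

**Theorem 5 (Learning Phases).** For every $\varepsilon\in(0,1)$ there are constants $K'>K>1$ with the following property. Let $K'\alpha\le\sigma\le1/K'$. With probability at least $1-\varepsilon$ there is an iteration $T\asymp\alpha^{-(L-1)}$ such that the following hold.

1. *Plateau.* In every layer, $R_i^{(t)}\ge V-\varepsilon$ for $t\le T-KU_i$. This range includes all $t\le(1-\varepsilon)T$.
2. *Fall.* In every layer, $R_i^{(t)}\le\varepsilon$ for $T-U_i/K\le t\le T$.
3. *Rise.* For all sufficiently large $t$, we have $|R_i^{(t)}-V_W|\le\varepsilon$
   - at the softmax output, for every $\psi$;
   - in the hidden layers $2,\dots,L$, if $\psi$ is bounded;
   - in all layers, including the first hidden layer and the logits, if $\psi=\tanh$.
4. *No rise without saturation.* Suppose that the data are ordered and $\inf_{z\ge0}\psi'(z)>0$. Outside a further event of probability at most $\sum_{i=1}^L2^{1-m_i}$, we have $R_i^{(t)}\le\varepsilon$ for all $t\ge T$ and all $i\le L+1$.

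Part 4 covers ELU and the centered softplus, which saturate on one side only.

To time the rise for tanh, define iterated logarithms of $s\ge0$ by
$$b_{L+2}(s)=1+s,\qquad b_i(s)=1+\log b_{i+1}(s)\quad(2\le i\le L+1).$$
Define the decreasing functions
$$G_i=\frac1{b_2\cdots b_i\;b_{i+1}^2}\quad(1\le i\le L),\qquad G_i=\frac1{b_2\cdots b_i}\quad(i=L+1,\ L+2).$$
An empty product is $1$, so $G_1=b_2^{-2}$.

**Theorem 6 (Time of the Rise).** Let $\psi=\tanh$. The constants and the event in Theorem 5 can be chosen so that, for every layer $i$ and all $s\ge0$,
$$|R_i^{(T+s)}-V_W|\le\varepsilon\qquad\text{if } G_i(s)\le\sigma/K .$$
If the data are ordered, then also
$$R_i^{(T+s)}\le\varepsilon\qquad\text{if } G_i(s)\,b_2(s)^{-\beta}\ge K\sigma .$$
Here $\beta\ge0$ depends only on the data, and $\beta=0$ for the two-strength data.

For tanh and the two-strength data, the theorems give the following schedule as $\sigma\to0$. We write $\exp^{(j)}$ for the $j$-fold exponential. Each entry is both an upper and a lower bound.

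| Layer | Fall from $V$ to $0$: iterations before $T$ | Rise from $0$ to $V_W$: iterations after $T$ |
|---|---|---|
| hidden layer $i$ | $\Theta(\sigma^{-(L-1)/i})$ | $\exp^{(L+1-i)}(\sigma^{-1/2+o(1)})$ |
| logits | $\Theta(\sigma^{-(L-1)/(L+1)})$ | $\exp(\sigma^{-1+o(1)})$ |
| softmax | $\Theta(\sigma^{-(L-1)/(L+1)})$ | $\sigma^{-1+o(1)}$ |

Hidden layers thus acquire the input from the bottom up and lose it from the top down.

The next statement compares directly with the single-layer result.

**Corollary 7 (Linear Decoders).** For the two-strength data, let $\tilde R_i^{(t)}$ be the loss of the best affine decoder. The constants and the event in Theorem 5 can be chosen so that, in every layer,
$$\tilde R_i^{(t)}\ge\frac{k^2+1}{2l}-\frac{(k+1)^2}{4l^2}-\varepsilon\quad\text{for }t\le(1-\varepsilon)T,\qquad \tilde R_i^{(T)}\le\frac{(k-1)^2}{4l^2}+\varepsilon .$$
In each case of part 3, moreover, $\tilde R_i^{(t)}\ge\frac{(k-1)^2}{4l}-\varepsilon$ for all sufficiently large $t$.

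**Proof strategy:** We track distances between representations through three stages.

In Stage 1 the weights are small and the network is almost linear. A volume argument shows that it almost surely leaves the origin. It does so with nearly rank-one weight matrices, which gives every unit a definite sign.

In Stage 2 these signs are preserved, and every signed weight above the first layer increases. This is enough to separate bounded activations from those with linear growth.

Stage 3 concerns tanh. We show that no sample can lag behind the others. The weights entering a hidden unit then grow like the logarithm of the weights leaving it, which produces the iterated logarithms.

## Consequences for Transfer Learning

Theorems 5 and 6 distinguish three ranges of iterations, in which the loss is close to $V$, $0$ and $V_W$. We call them *early*, *intermediate* and *late*. Let $O=\phi_i^{(t)}(X)+\sigma Z$.

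**Corollary 8.** The constants can be chosen so that the following hold as well.

1. Take any downstream labeling of the training inputs. In the intermediate range, some predictor based on $O$ has error at most $\varepsilon$. In the late range, no predictor based on $O$ beats the best predictor based on $Y$ by more than $\varepsilon$.
2. The mutual information $I(X;O)$ is within $\varepsilon$ of $0$, $H(X)$ and $H(Y)$ in the early, intermediate and late range, respectively.

For example, suppose the downstream task is to tell weak from strong samples. A frozen tanh layer solves it almost perfectly if pre-training stops at $T$. After the time in the table, the same layer is at chance level up to $\varepsilon$. Moving down by one hidden layer extends the admissible pre-training time by an exponential.

## Discussion

The rise at the softmax output and the rise inside the network are separate effects. The former occurs for every activation we allow, including those for which no hidden layer ever loses the input. For tanh, every layer does lose it eventually. For small $\sigma$, however, layers below the last hidden one need at least doubly exponential time, so an experiment would show no rise there.

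ReLU itself violates Assumption 2, but on the two-strength data it faces a simple obstruction. Without biases, hidden layers and logits satisfy $\phi(kx)=k\phi(x)$. Hence, for weak inputs $x,x'$,
$$(k-1)\|\phi(x)-\phi(x')\|\le\|\phi(kx)-\phi(x)\|+\|\phi(kx')-\phi(x')\| .$$
Such a layer cannot merge the strengths and keep the classes apart. The rise observed in VGG and ResNet therefore needs an ingredient outside this model, such as biases, normalization or richer data.

Our results have further limitations:

- Different classes use different attributes, and the loss is measured on the training set.
- For $l\ge3$ we need the weight sharing of Model A.
- The initialization is small, and we do not track how the constants depend on $l$, $d$ or the widths.
- We do not claim that the loss is monotone within the transition windows.

## Related Work

The closest work is Schneider and Prabhushankar (2024), from which we take the question, the three phases and the basic data model. The idea that two-sided saturation causes compression is due to Saxe et al. (2019). Goldfeld et al. (2019) linked compression in noisy layers to clustering, and illustrated the rise and fall of information numerically for a single tanh unit. Our Lemma 14 follows their viewpoint. Chelombiev, Houghton, and O'Donnell (2019) saw compression for some non-saturating activations when the estimator adapts to the activations. Part 4 of Theorem 5 concerns a fixed precision instead.

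The merging of samples within a class is part of neural collapse (Papyan, Han, and Donoho 2020). Sakamoto and Sato (2026) bound the superfluous information in the last-layer features by their within-class variance. They show that this variance becomes small for pyramidal networks trained with the squared loss and weight decay. That gives a sufficient time for compression in one layer. We treat the unregularized cross-entropy and every layer, prove that the information is first absent and then present, and bound the time of its loss from both sides.

Stage 1 builds on known tools. The balance laws are due to Arora, Cohen, and Hazan (2018) and Du, Hu, and Lee (2018). Ji and Telgarsky (2019) used them to derive rank-one alignment. The escape time scale appears in Jacot et al. (2021), and we rescale time as in Kumar and Haupt (2025). Rawal and DeWeese (2026) study the escape for nonlinear networks. Our volume argument is a version of Poincaré recurrence.

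Phuong and Lampert (2021) exploited nonnegative correlations between signed inputs in two-layer ReLU networks. Logarithmic growth of the output weights is familiar from linear classifiers (Soudry et al. 2018).

## Conclusions

The three learning phases can be proved for deep nonlinear networks trained from random weights. The plateau and the fall are shared by all layers and all activations considered here. Whether hidden layers later lose the input depends on saturation. For tanh, each hidden layer further from the output delays this loss by another exponential.

## Appendix

Norms are Euclidean or Frobenius norms. The symbol $\Delta$ denotes the change in one iteration.

### Signed inputs and gradients

A *query* $a=(x,c)$ consists of a sample, whose label we call $y$, and a class $c$. It has a sign $\chi_a$ and a signed input $\xi_a$.

- In Model A, $\chi_a=1$ if $c=y$ and $\chi_a=-1$ otherwise, and $\xi_a=\chi_a\,e_c\otimes x$.
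- In Model B, $\chi_a=(-1)^y$ and $\xi_a=\chi_ax$.

In both models, $F_a:=\chi_af(\chi_a\xi_a)$ equals $o_y(x)$ if $c=y$ and $-o_c(x)$ otherwise.

The product $\xi_{(x,c)}\cdot\xi_{(x',c')}$ equals $x\cdot x'$ if the labels agree and, in Model A, also $c=c'$. Otherwise it is zero. In particular,
$$\xi_a\cdot\xi_{a'}\ge0\quad\text{for all queries }a,a'.\tag{2}$$

For $c\ne y$ put $E_c(x)=\exp(-F_{(x,y)}-F_{(x,c)})$. Then $q_y=1/(1+\sum_{c\ne y}E_c)$ and $q_c=E_cq_y$. Gradient descent reads
$$\Delta\theta=\frac\lambda n\sum_ar_a\nabla F_a,\qquad r_{(x,c)}=E_cq_y\ \ (c\ne y),\qquad r_{(x,y)}=\sum_{c\ne y}E_cq_y .\tag{3}$$
At $\theta=0$ the residual $r_a$ equals $r_a^0=|\mathbb 1_{c=y}-1/l|$. Define
$$\mu=\frac{\psi'(0)^L}n\sum_ar_a^0\xi_a,\qquad u_0=\frac{\mu}{\|\mu\|},\qquad N(\theta)=W_{L+1}\cdots W_1\mu .$$
The formula for the inner products shows that $\mu\neq0$ and that, for a constant $c_0>0$,
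$$u_0\cdot\xi_a=c_0\,r_a^0\;\bar x_y\cdot x>0.\tag{4}$$

Let $\rho=\|\theta\|\le1$. On a training input $v$ of $f$, layer $i$ outputs $\psi'(0)^iW_i\cdots W_1v+O(\rho^{i+1})$. All slopes of $\psi$ that occur equal $\psi'(0)+O(\rho)$, and $r_a=r_a^0+O(\rho^{L+1})$. Hence
$$\Delta\theta=\lambda\nabla N(\theta)+O(\rho^{L+1}).\tag{5}$$

### Stage 1: Random initialization

Let $\mathcal M$ be the set of parameters of the form
$$W_i=u_iu_{i-1}^\top/\sqrt{L+1}\qquad(1\le i\le L+1),$$
where $u_1,\dots,u_L$ are unit vectors and $u_{L+1}=1$. This set lies in the unit sphere. On $\mathcal M$, the function $N$ is a positive constant and $\nabla N(\theta)$ is parallel to $\theta$. Put
$$\Gamma(\theta)=\sum_{i=1}^L\|W_{i+1}^\top W_{i+1}-W_iW_i^\top\|+\|W_1(I-u_0u_0^\top)\|^2 .$$

**Lemma 9.**

(a) If $\|\theta\|=1$ and $N(\theta)\ge0$, then $\operatorname{dist}(\theta,\mathcal M)\lesssim\Gamma(\theta)^\gamma$ with $\gamma=2^{-L-1}$.

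(b) The flow $\dot\omega=\nabla N(\omega)$ conserves each matrix that appears in $\Gamma$. For almost every $\omega(0)$ and every $M>\|\omega(0)\|$, there is a first time $\tau_M<\infty$ with $\|\omega(\tau_M)\|=M$. At this time $N>0$.

*Proof.* (a) We may assume that $\Gamma$ is small. Write $W_1u_0=c_1u_1$ with $c_1\ge0$ and $\|u_1\|=1$. Then $W_1=c_1u_1u_0^\top+O(\Gamma^{1/2})$.

Suppose $W_i=c_1u_iu_{i-1}^\top+O(\nu)$ with $\Gamma\le\nu\le1$. Then $W_{i+1}^\top W_{i+1}=c_1^2u_iu_i^\top+O(\nu)$. Therefore $W_{i+1}(I-u_iu_i^\top)=O(\sqrt\nu)$ and $\|W_{i+1}u_i\|=c_1+O(\sqrt\nu)$. So $W_{i+1}=c_1u_{i+1}u_i^\top+O(\sqrt\nu)$ for a unit vector $u_{i+1}$.

By induction, all errors are $O(\Gamma^\gamma)$. The condition $\|\theta\|=1$ gives $c_1=(L+1)^{-1/2}+O(\Gamma^\gamma)$. Finally $u_{L+1}=\pm1$, and $N\ge0$ excludes the minus sign.

(b) The chain rule gives $W_{i+1}^\top\dot W_{i+1}=\dot W_iW_i^\top$, and the rows of $\dot W_1$ are parallel to $u_0$. This proves the conservation laws. We also have
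$$\tfrac{d}{d\tau}N=\|\nabla N\|^2,\qquad \tfrac d{d\tau}\|\omega\|^2=2(L+1)N .$$

Fix a ball around the origin. Let $\mathcal B$ be the set of points in it whose trajectory never reaches $N>0$. The norm does not increase along such trajectories, so the time-one map $\Phi$ sends $\mathcal B$ into itself.

Since $N$ is affine in each coordinate, $\nabla N$ has zero divergence, and $\Phi$ preserves volume. Thus $\Phi(\mathcal B)$ has full measure in $\mathcal B$, and $\int_{\mathcal B}N\circ\Phi=\int_{\mathcal B}N$. But $N\circ\Phi>N$ wherever $\nabla N\ne0$, which is almost everywhere. So $\mathcal B$ is a null set.

Almost every trajectory therefore reaches $N>0$. From then on $\|\omega\|^2$ grows at least linearly for as long as the solution exists, so it is unbounded and $\tau_M$ is finite. The norm has increased by time $\tau_M$. Hence $N$ has been positive before, and it stays positive. ∎

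Write $\rho_t=\|\theta^{(t)}\|$ and $\hat\theta=\theta/\|\theta\|$.

**Lemma 10 (Escape).** For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for every $\zeta>0$ and all sufficiently small $\alpha$. The initialization can be coupled with a point $\theta^*\in\mathcal M$ whose vectors $u_1,\dots,u_L$ are independent and uniform on their spheres. With probability at least $1-\varepsilon$, all coordinates of these vectors have absolute value at least $\eta$, and there are iterations $t_0\le T$ such that:

(a) $T\asymp1+T-t_0\asymp\alpha^{1-L}$, and $\rho_t\lesssim\alpha$ for $t\le t_0$;

(b) for $t_0\le t\le T$, we have $\rho_t\asymp(1+T-t)^{-1/(L-1)}$, $\rho_t\le\zeta$ and $\|\hat\theta^{(t)}-\theta^*\|\le\zeta$.

The implied constants may depend on $\zeta$.

*Proof. The direction is stable.* Shrink $\zeta$ so that, within distance $\zeta$ of $\mathcal M$, the function $N$ is at least half its value on $\mathcal M$. Suppose that $\|\hat\theta^{(t_0)}-\theta^*\|\le\zeta_0$ for some $\theta^*\in\mathcal M$, and that $\rho_{t_0}<\rho_*$. The small numbers $\zeta_0$ and $\rho_*\le\zeta/2$ are chosen below. Until then, constants do not depend on $\zeta$, $\zeta_0$ or $\rho_*$.

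Consider the iterations from $t_0$ on, for as long as $\rho<\rho_*$ and $\|\hat\theta-\theta^*\|\le\zeta$. By (5) and Euler's identity $\theta\cdot\nabla N=(L+1)N$, for small $\rho_*$ we have
$$\Delta\rho\asymp\rho^L,\qquad\rho_{t+1}\le2\rho_t .$$

Each term of $\Gamma$ is the norm of a quadratic function of $\theta$ whose derivative along $\nabla N$ vanishes. Since $L\ge2$, equation (5) gives
$$|\Delta\Gamma|\lesssim\rho^{L+2}+\rho^{2L}\lesssim\rho^2\Delta\rho .$$
Also $\Gamma(\hat\theta^{(t_0)})\lesssim\zeta_0$, because $\Gamma$ is Lipschitz on the sphere and zero on $\mathcal M$. Summing and dividing by $\rho_t^2$ yields
$$\Gamma(\hat\theta^{(t)})\lesssim\zeta_0(\rho_{t_0}/\rho_t)^2+\rho_t .$$

The tangential part of $\nabla N$ on the sphere is Lipschitz and vanishes on $\mathcal M$. By (5) and Lemma 9(a),
$$\|\Delta\hat\theta\|\lesssim\rho^{L-1}\big(\operatorname{dist}(\hat\theta,\mathcal M)+\rho\big)\lesssim\frac{\Delta\rho}\rho\Big(\zeta_0^\gamma(\rho_{t_0}/\rho)^{2\gamma}+\rho^\gamma\Big).$$
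As $\rho_{t+1}\le2\rho_t$, comparison with an integral bounds the sum of these terms by $O(\zeta_0^\gamma+\rho_*^\gamma)$. Fix $\zeta_0$ and $\rho_*$ so that this bound plus $\zeta_0$ is less than $\zeta$.

By induction, $\|\hat\theta-\theta^*\|\le\zeta$ holds up to and including the first iteration $T\ge t_0$ with $\rho_T\ge\rho_*$. On this range $\rho_t^{1-L}-\rho_{t+1}^{1-L}\asymp1$. So $T$ is finite and (b) holds.

*The trajectory comes close to $\mathcal M$.* Write $\theta^{(0)}=\alpha\,\omega(0)$ and run the flow of Lemma 9. Conservation gives $\Gamma(\omega(\tau_M)/M)=\Gamma(\omega(0))/M^2$. We can therefore fix $M$ so large that, with probability at least $1-\varepsilon/4$, the time $\tau_M$ is defined and $\omega(\tau_M)/M$ is within $\zeta_0/2$ of $\mathcal M$. Outside a further event of probability $\varepsilon/4$, the time $\tau_M$ is at most a constant. Let $\theta^*$ be a measurably chosen point of $\mathcal M$ nearest to $\omega(\tau_M)/M$, or a fixed point of $\mathcal M$ if $\tau_M$ is undefined.

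Now apply the map $W_i\mapsto Q_iW_iQ_{i-1}^\top$ to both $\omega(0)$ and $\theta^*$. Here $Q_1,\dots,Q_L$ are independent uniformly random orthogonal matrices, $Q_0=I$ and $Q_{L+1}=1$. This map preserves the law of $\omega(0)$, the flow, distances and $\mathcal M$. It makes $u_1,\dots,u_L$ independent and uniform. So their coordinates have absolute value at least $\eta$ with probability $1-\varepsilon/4$, for an $\eta$ that depends only on $\varepsilon$ and the widths.

By (5), the sequence $\theta^{(t)}/\alpha$ is an Euler scheme for the flow. Its step is $\lambda\alpha^{L-1}$, and its vector field is perturbed by $O(\alpha)$ on bounded sets. By the discrete Gronwall inequality it converges to $\omega$ as $\alpha\to0$, uniformly on a time interval slightly longer than $[0,\tau_M]$.

Put $t_0=\lceil\tau_M/(\lambda\alpha^{L-1})\rceil$. For small $\alpha$, outside an event of probability $\varepsilon/4$,
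$$\rho_t\le2M\alpha<\rho_*\ \ (t\le t_0),\qquad\rho_{t_0}\ge M\alpha/2,\qquad\|\hat\theta^{(t_0)}-\theta^*\|\le\zeta_0 .$$
The first part of the proof now gives (b). Statement (a) follows from (b) at $t=t_0$ and from $t_0\lesssim\alpha^{1-L}$. ∎

From now on we work on the event of Lemma 10, with $\zeta$ a sufficiently small constant.

### Stage 2: Signs and distances

Let $J_i$ be the diagonal matrix of the signs of $u_i$ for $1\le i\le L$, and let $J_0=I$ and $J_{L+1}=1$. We change notation as follows.

- $W_i$ now denotes $J_iW_iJ_{i-1}$.
- $z_i(a)$ and $h_i(a)$ denote $\chi_aJ_i$ times the pre-activation and the activation of layer $i$ on the input $\chi_a\xi_a$.

With $h_0(a)=\xi_a$, we then have
$$z_i=W_ih_{i-1},\qquad h_{i,p}=\psi_\pm(z_{i,p}),\qquad F_a=z_{L+1}(a).$$
Here $\psi_\pm(z)=\pm\psi(\pm z)$, and the sign is that of $\chi_au_{i,p}$. Both functions $\psi_\pm$ are increasing and vanish at zero. The change of weights is orthogonal, so (3) becomes
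$$\Delta W_i=\frac\lambda n\sum_ag_i(a)h_{i-1}(a)^\top,\qquad g_{L+1}(a)=r_a,\quad\delta_i=W_{i+1}^\top g_{i+1},\quad g_{i,p}=\psi_\pm'(z_{i,p})\,\delta_{i,p}.\tag{6}$$

Suppose all $h_{i,p}(a)$ with $i\ge1$ and all $F_a$ are positive. Then distances can be read off as follows.

**(D1)** Let $x,x'$ have the same label. In hidden layer $i$ their distance is $\asymp\max_{c,p}|h_{i,p}(x,c)-h_{i,p}(x',c)|$. For the logits the same holds with $F$ in place of $h$. At the softmax output their distance is $\asymp\max_c|E_c(x)-E_c(x')|$, because $E_c=q_c/q_y\in(0,1)$ and $q_y\ge1/l$.

**(D2)** Let $x,x'$ have labels $y\ne y'$. The queries $(x,y)$ and $(x',y)$ have opposite signs. So the distance is at least $h_{i,1}(x,y)$ in hidden layer $i$, and at least $F_{(x,y)}$ for the logits. At the softmax output it is $\gtrsim1-E_{y'}(x)$. Indeed, $q_y-q_{y'}$ is at least $(1-E_{y'}(x))/l$ at $x$ and is negative at $x'$.

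**Lemma 11.** In layer $i$, the distance between any two distinct inputs is
$$\lesssim(1+T-t)^{-\min(i,L+1)/(L-1)}\qquad\text{for }t\le T .$$
For $t_0\le t\le T$ it is of exactly this order.

*Proof.* Hidden layer $i$ has norm $O(\rho^i)$, the logits have norm $O(\rho^{L+1})$, and the softmax is Lipschitz. Lemma 10 gives $\rho_t\lesssim(1+T-t)^{-1/(L-1)}$ for all $t\le T$. This proves the upper bound.

Let $t_0\le t\le T$. For small $\zeta$, all entries of $W_2,\dots,W_{L+1}$ are positive and $\asymp\rho$. Moreover,
$$z_{1,p}(a)=\rho\Big(\frac{|u_{1,p}|\;u_0\cdot\xi_a}{\sqrt{L+1}}+O(\zeta)\Big).$$
By (4), $z_{1,p}(a)\asymp\rho$. If $x,x'$ have label $y$ and $\bar x_y\cdot x<\bar x_y\cdot x'$, then also $z_{1,p}(x',c)-z_{1,p}(x,c)\asymp\rho$ for all $c$ and $p$.

These two queries have the same sign, so they pass through the same functions $\psi_\pm$. The slopes of $\psi_\pm$ are $\asymp1$ on bounded sets. By induction over the layers, the values $h_{i,p}$ and their differences are positive and $\asymp\rho^i$. The same holds for $F$ with $\rho^{L+1}$. Now apply (1), (D1) and (D2). ∎

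**Lemma 12.** For $t\ge T$ the following hold.

(a) The entries of $W_2,\dots,W_{L+1}$ and all $z_{i,p}(a)$ and $h_{i,p}(a)$ with $i\ge1$ are nondecreasing in $t$ and $\gtrsim1$. So are the differences $z_{1,p}(x',c)-z_{1,p}(x,c)$ for distinct inputs $x\le x'$ of one class. Inputs of different classes have distance $\gtrsim1$ in every layer.

(b) Within-class distances tend to zero at the softmax output. If $\psi$ is bounded, they also tend to zero in the hidden layers $2,\dots,L$.

(c) Suppose that the data are ordered, that $\inf_{z\ge0}\psi'(z)>0$, and that each of $u_1,\dots,u_L$ has coordinates of both signs. Then distinct inputs have distance $\gtrsim1$ in all layers $i\le L+1$.

*Proof.* (a) At $t=T$ all these quantities are $\asymp1$, by the previous proof. While they are positive, all $g_{i,p}(a)$ are positive. So (6) gives $\Delta W_i\ge0$ for $i\ge2$. By (2),
$$\Delta z_{1,p}(a)=\frac\lambda n\sum_{a'}g_{1,p}(a')\,\xi_{a'}\cdot\xi_a\ge0 .\tag{7}$$
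For $x\le x'$ we have $\xi_{a'}\cdot(\xi_{(x',c)}-\xi_{(x,c)})\ge0$, so the differences do not decrease either. The claims follow by induction on $t$ and from (D2).

(b) For $i\ge2$ let $S_{i,p}$ be the sum of row $p$ of $W_i$, and put $S=S_{L+1,1}$. By (a), $z_{i,p}(a)\gtrsim S_{i,p}$.

Each $E_c(x)$ is nonincreasing. If one of them had a positive limit, then $r_{(x,c)}$ and hence $\Delta S$ would be bounded away from zero. Then every $F_a$ would tend to infinity, a contradiction. So all $E_c(x)$ tend to zero, and (D1) gives the first claim.

Let $\psi$ be bounded. Then $F_a\lesssim S$, so $S\to\infty$. We argue by downward induction. Let $2\le i\le L$, and suppose that all row sums of $W_{i+1}$ diverge.

As $h_i$ is bounded, (6) gives $\sum_t\sum_ag_{i+1,1}(a)=\infty$. Since the weights are $\gtrsim1$, also $\sum_t\sum_a\delta_{i,p}(a)=\infty$ for every $p$. If $S_{i,p}$ stayed bounded, then the slopes $\psi'_\pm(z_{i,p})$ would be bounded away from zero, and (6) would give $\sum_t\Delta S_{i,p}=\infty$. So $S_{i,p}\to\infty$.

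It follows that $h_{i,p}(a)\to\psi_\pm(\infty)$. This limit depends on $a$ only through $\chi_a$, and (D1) gives the second claim.

(c) Let $x\le x'$ be distinct inputs of class $y$, and compare the queries $(x,y)$ and $(x',y)$. By (a), all their differences in all layers are nonnegative.

In each hidden layer choose a unit that applies $\psi_+=\psi$ to these queries. Its slope is $\gtrsim1$ on $[0,\infty)$. The difference of pre-activations is $\gtrsim1$ in the first layer, and all weights are $\gtrsim1$. So the difference stays $\gtrsim1$ along the chosen units and at the output. Inputs of different classes are covered by (a). ∎

### Stage 3: Growth of the weights for tanh

**Lemma 13.** Let $\psi=\tanh$. At iteration $T+s$, within-class distances in layer $i$ are $\lesssim G_i(s)$. For ordered data, distinct inputs of one class have distance $\gtrsim G_i(s)\,b_2(s)^{-\beta}$. Here $\beta$ depends only on the data, and $\beta=0$ if each class has at most two distinct inputs.

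*Proof.* We have $\psi_\pm=\tanh$. For $z\ge0$, both $\tanh'z$ and $1-\tanh z$ are $\asymp e^{-2z}$. We keep the row sums $S_{i,p}$ and $S$ from above, and put
$$w_i=\Big(\sum_pS_{i,p}^2\Big)^{1/2},\qquad\bar\delta_i(a)=\sum_p\delta_{i,p}(a)=\sum_pS_{i+1,p}\,g_{i+1,p}(a).$$
At $s=0$ all row sums and pre-activations are $\asymp1$.

*Step 1: Basic relations.* Since $h_{i,p}\asymp1$, the entries in one row of $W_i$, for $i\ge2$, have comparable increments. So every entry is comparable to its row sum. This gives
$$\delta_{i,p}(a)\asymp\bar\delta_i(a)\quad(1\le i\le L),\qquad S_{i,p}\lesssim z_{i,p}(a)\le S_{i,p}\quad(2\le i\le L+1).$$
Let $F_{\min}=\min_aF_a$. From (3) and $1/l\le q_y\le1$ we get
$$e^{-F_a-S}\lesssim r_a\lesssim e^{-F_a-F_{\min}}.\tag{8}$$

In particular $Sr_a\lesssim1$. Likewise $S_{i,p}\tanh'(z_{i,p})\lesssim1$. By downward induction, all $\bar\delta_i(a)$ are $O(1)$. Hence all increments of $S_{i,p}$ and $z_{1,p}(a)$ are $O(1)$.

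For a nondecreasing sequence $z\gtrsim1$ with bounded increments, we have $\Delta e^{2z}\asymp e^{2z}\Delta z$ and $\Delta(z^2)\asymp z\Delta z$. We use this freely. Equation (6) now gives
$$\Delta(w_{i+1}^2)\asymp\sum_a\bar\delta_i(a)\quad(1\le i\le L),\qquad\Delta S_{i,p}\asymp\sum_a\bar\delta_i(a)\,e^{-2z_{i,p}(a)}\quad(2\le i\le L).\tag{9}$$

Define $B_a(s)=1+\sum_{s'<s}\bar\delta_1^{(T+s')}(a)$ and $B=\max_aB_a$. Then $B\asymp w_2^2$ and $B_a(s+1)\lesssim B_a(s)$. Use $z_{i,p}\le S_{i,p}$ in (9), keep only the term $a'=a$ in (7), and sum over time. This yields
$$e^{2S_{i,p}}\gtrsim w_{i+1}^2\quad(2\le i\le L),\qquad e^{2z_{1,p}(a)}\gtrsim B_a .\tag{10}$$

*Step 2: Queries with large $B_a$ are saturated.* We claim that, for every $\kappa>0$,
$$B_a\ge\kappa B\quad\Longrightarrow\quad S_{i,p}-z_{i,p}(a)=O_\kappa(1)\ \text{ for all }p\text{ and }2\le i\le L+1.\tag{11}$$
By (10), $1-h_{1,p}(a)=O_\kappa(w_2^{-2})$. Suppose $1-h_{i-1,p'}(a)=O_\kappa(w_i^{-2})$ for all $p'$. Then
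$$S_{i,p}-z_{i,p}(a)\le w_i\max_{p'}\big(1-h_{i-1,p'}(a)\big)=O_\kappa(1).$$
For $i\le L$, (10) then gives $1-h_{i,p}(a)=O_\kappa(w_{i+1}^{-2})$. This proves (11) by induction.

The ratio $\bar\delta_1(a)/r_a$ is a sum over paths. Each summand is a product of positive weights and of slopes $\tanh'z_{i,p}(a)$ with $2\le i\le L$. Let $P$ be the same sum with every $z_{i,p}(a)$ replaced by $S_{i,p}$. It does not depend on $a$, and
$$\bar\delta_1(a)\ge r_aP\ \text{ always},\qquad\bar\delta_1(a)=O_\kappa(r_aP)\ \text{ if }B_a\ge\kappa B.\tag{12}$$

*Step 3: No query lags behind.* We show that $B_a\gtrsim B$ for all $a$ at all times.

Consider one iteration, and let $a^+$ attain the maximum $B$ just after it. Then $\Delta B\le\bar\delta_1(a^+)$, and $B_{a^+}\gtrsim B$ holds already before the iteration. By (8), (11) and (12),
$$\Delta B\lesssim e^{-S-F_{\min}}P.\tag{13}$$
Let $a^-$ attain $F_{\min}$. By (8), (12) and (13),
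$$\Delta B_{a^-}\gtrsim e^{-F_{\min}-S}P\gtrsim\Delta B .$$

Call the iteration *bad* if $B_{a^-}<\kappa B$. Fix $s$ and a query $a$, and consider the bad iterations before $s$ in which $a^-=a$. Their increments of $B_a$ sum to at most the value of $B_a$ just after the last of them. This value is $\lesssim\kappa B(s)$.

Summing over the $nl$ queries, the increments $\Delta B$ of all bad iterations before $s$ total $\lesssim\kappa B(s)$. The constant does not depend on $\kappa$. Fix $\kappa$ so that this total is at most $B(s)/2$.

The other iterations then contribute at least $B(s)/2-1$. In each of them, (11) gives $F_{\min}\ge S-O(1)$. By (13), (8) and (12), every query $a$ satisfies
$$\Delta B\lesssim e^{-2S}P\lesssim\Delta B_a$$
in such an iteration. Hence $B(s)/2-1\le C\,B_a(s)$ for a constant $C$. Since $B_a\ge1$, we conclude that $B_a\gtrsim B$.

*Step 4: Growth rates.* By Steps 2 and 3, $z_{i,p}(a)=S_{i,p}-O(1)$ for all queries and all $i\ge2$. Thus $\Delta S\asymp\sum_ar_a\asymp e^{-2S}$, which gives $e^{2S}\asymp1+s$. Similarly, (9) gives $e^{2S_{i,p}}\asymp w_{i+1}^2$ for $2\le i\le L$.

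Take logarithms from the top layer down, using $S_{i,p}\gtrsim1$. All entries of $W_i$ are then $\asymp b_i$, for $2\le i\le L+1$. Moreover,
$$E_c(x)\asymp b_{L+2}^{-1},\qquad e^{-2z_{i,p}(a)}\asymp b_{i+1}^{-2}\quad(2\le i\le L),\qquad e^{-2z_{1,p}(a)}\lesssim b_2^{-2}.\tag{14}$$

*Step 5: Distances.* Compare the queries $(x,c)$ and $(x',c)$ for two inputs of one class. By (14), their first-layer activations differ by $O(b_2^{-2})=O(G_1)$.

By the mean value theorem and (14), passing to layer $i\le L$ multiplies the largest difference by $O(b_ib_{i+1}^{-2})$. Passing to $F$ multiplies it by $O(b_{L+1})$, and passing to $E_c$ by $O(b_{L+2}^{-1})$. These factors are the ratios $G_i/G_{i-1}$. With (D1), this proves the upper bound.

Now let the data be ordered, and let $x\le x'$ be distinct. All differences of activations and of the values $F$ are then positive, so no cancellation occurs. The same factors therefore bound the smallest difference from below. By Lemma 12(a), the first-layer pre-activations differ by $\gtrsim1$, so
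$$h_{1,p}(x',c)-h_{1,p}(x,c)\gtrsim e^{-2z_{1,p}(x,c)} .$$
It remains to show that the right side is $\gtrsim b_2^{-2-\beta}$.

Let $x_0$ be the least input of the class, and let $a_0=(x_0,c)$. Every query $a'$ with $\xi_{a'}\cdot\xi_{a_0}\ne0$ satisfies $z_{1,p}(a')\ge z_{1,p}(a_0)$. By (7) and (9), $\Delta e^{2z_{1,p}(a_0)}\lesssim\Delta(w_2^2)$. Hence $e^{2z_{1,p}(a_0)}\lesssim b_2^2$. If the class has only two distinct inputs, then $x=x_0$, and we are done with $\beta=0$.

In general, let $\Lambda$ be the ratio of the largest to the smallest squared norm of an input. Every input $x''$ of the class satisfies $x\cdot x''\le\Lambda\|x_0\|^2\le\Lambda\,x_0\cdot x''$. So (7) gives $\Delta z_{1,p}(x,c)\le\Lambda\,\Delta z_{1,p}(a_0)$. Therefore $e^{2z_{1,p}(x,c)}\lesssim b_2^{2\Lambda}$, and we take $\beta=2\Lambda-2$. ∎

### From distances to reconstruction

**Lemma 14.** For every $\varepsilon>0$ there is $K_0$, depending only on $\varepsilon$ and the data, with the following property. Let the inputs be partitioned into cells, and let $\Pi$ be the cell of $X$. Suppose a map $\phi$ has distances at most $\sigma/K_0$ within cells and at least $K_0\sigma$ between cells. Put $O=\phi(X)+\sigma Z$.

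Then the optimal reconstruction loss from $O$ is within $\varepsilon$ of that from $\Pi$. The same holds for the optimal error in predicting any labeling of the inputs. Moreover, $|I(X;O)-H(\Pi)|\le\varepsilon$.

*Proof.* The nearest-neighbor rule recovers $\Pi$ from $O$, except with probability at most $ne^{-K_0^2/8}$.

Conversely, given $\Pi$, we can draw $\phi(x_\Pi)+\sigma Z$ for a fixed representative $x_\Pi$ of the cell. Conditionally on $X$, this has total variation distance at most $1/K_0$ from $O$.

Each observation can thus simulate the other with an error that vanishes as $K_0\to\infty$. Randomization does not lower an optimal risk, so for bounded losses the two optimal risks differ by $o(1)$. The squared loss may be treated as bounded, since projecting a decoder onto the convex hull of the inputs does not increase its loss.

Finally, $I(X;O)=I(\Pi;O)+I(X;O\mid\Pi)$. The first term is $H(\Pi)-o(1)$ by Fano's inequality. The second is at most the largest Kullback–Leibler divergence between two Gaussians of one cell, which is at most $1/(2K_0^2)$. ∎

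We apply this to three partitions: a single cell, one cell per distinct input, and one cell per class. Their reconstruction losses are $V$, $0$ and $V_W$.

### Proofs of the main theorems

*Proof of Theorem 5.* Fix $\eta$ and $\zeta$ as above, and $K_0$ from Lemma 14. Choose $K$ large, and then $K'$ large in terms of $K$. Since $\alpha\le K'^{-2}$, Lemma 10 applies. We also have
$$K\le U_i\le\sigma^{1-L}\le(K'\alpha)^{1-L}.$$
By Lemma 10(a), this gives $KU_i\le\varepsilon T$ and $U_i/K\le T-t_0$.

If $T-t\ge KU_i$, Lemma 11 bounds all distances in layer $i$ by $\sigma/K_0$. If $0\le T-t\le U_i/K$, then $t\ge t_0$ and $1+T-t\le2U_i/K$. In that case Lemma 11 shows that distinct inputs have distance at least $K_0\sigma$. Lemma 14 gives parts 1 and 2.

For $t\ge T$, every distance that is $\gtrsim1$ exceeds $K_0\sigma$, because $\sigma\le1/K'$. Part 3 follows from Lemmas 12(a), 12(b), 13 and 14, since $G_i(s)\to0$.

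The coordinates of $u_i$ all have the same sign with probability $2^{1-m_i}$. So Lemmas 12(c) and 14 give part 4. ∎

*Proof of Theorem 6.* Combine Lemmas 12(a), 13 and 14, with $K$ large enough to absorb the constants of Lemma 13.

For the table, note that as $s\to\infty$,
$$G_i=b_{i+1}^{-2+o(1)}\ \ (i\le L),\qquad G_{L+1}=b_{L+1}^{-1+o(1)},\qquad G_{L+2}=b_{L+2}^{-1+o(1)}.$$
Solve $G_i(s)=K^{\pm1}\sigma$ using $b_{j+1}=e^{b_j-1}$. ∎

*Proof of Corollary 7.* For the two-strength data,
$$V=\frac{k^2+1}{2l}-\frac{(k+1)^2}{4l^2},\qquad V_W=\frac{(k-1)^2}{4l}.$$
The two lower bounds follow from $\tilde R_i^{(t)}\ge R_i^{(t)}$.

At iteration $T$, Lemma 10(b) and the expansion before (5) give
$$h_{i,1}(a)=\Big(\frac{\psi'(0)\,\rho_T}{\sqrt{L+1}}\Big)^i\big(|u_{i,1}|\;u_0\cdot\xi_a+O(\zeta)\big),$$
where the constant in $O(\zeta)$ does not depend on $\zeta$. An analogous formula holds for $F_a$. By (4), $u_0\cdot\xi_a$ is a fixed multiple of $v\,r_a^0$, where $v\in\{1,k\}$ is the strength of $x$.

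Undo the signs and rescale. For each $c$ we obtain a linear function of $\phi_i(x)$ that equals
$$v\,(\mathbb 1_{c=y}-1/l)+O(\zeta/\eta).$$
Its coefficients are bounded independently of $\alpha$ and $\sigma$, because $\rho_T\ge\rho_*$. At the softmax output an affine function achieves the same, since
$$q_c=\frac1l+\frac1l\Big(o_c-\frac1l\sum_{c'}o_{c'}\Big)+O(\|o\|^2)$$
and the numbers $\mathbb 1_{c=y}-1/l$ sum to zero over $c$.

Add $\frac{k+1}{2l}$ and use the result for all attributes in $A_c$. Their true value is $v\,\mathbb 1_{c=y}$. Without noise, the error is therefore $\pm\frac{k-1}{2l}+O(\zeta/\eta)$. The noise adds $O(\sigma^2)$ to the loss. Choosing $\zeta$ small and then $K'$ large proves the upper bound. ∎

*Proof of Corollary 8.* In the early, intermediate and late ranges, we verified the hypothesis of Lemma 14 for the three partitions above. Both statements are among the conclusions of that lemma. ∎
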